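\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cxx}{C_{xx}}
\newcommand{\Cxy}{C_{xy}}
\newcommand{\Cyy}{C_{yy}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Sample Complexity Bound\\
for Learning in Blind Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a blind inverse problem, a signal must be recovered from measurements taken through an
uncertain operator. Buskulic, Calatroni, Rosasco and Villa bounded the error of a Linear
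Minimum Mean Square Estimator (LMMSE) learned from examples in this setting, by estimating
two covariance matrices and propagating the errors through a matrix inverse. In this work we
give a shorter proof. Pythagoras' theorem compares the learned estimator with a diagonal
filter, whose error is a scalar computation. The only external result used is the
Golden--Thompson inequality. We obtain the bound exactly as stated if its implied constant may
depend on the distributions. If the constant is to be absolute, two counterexamples show that
the statement needs a term for the mean of the signal and a condition on the sample size. The
term vanishes for centered signals, and the condition is automatic for operators of norm at
most one. With these amendments we prove the bound with explicit absolute constants and a
smaller sampling term.
\end{abstract}

\section{Introduction}

A measuring device is rarely calibrated exactly, and one way to account for this is to treat
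it as random. We consider the model
\begin{equation}\label{eq:model}
y=Ax+\varepsilon,
\end{equation}
in which the signal $x\in\R^n$, the operator $A\in\R^{m\times n}$ and the noise
$\varepsilon\in\R^m$ are all random. The task is to learn, from $N$ examples of the pair
$(x,y)$, an affine map that recovers $x$ from $y$.

When $A$ is deterministic, Holler~\cite{holler} studied how many examples least squares needs
to approach the LMMSE, and Alberti et al.~\cite{alberti} studied how to learn the associated
Tikhonov regularizer. The blind case was taken up by Buskulic, Calatroni, Rosasco and
Villa~\cite{bcrv}; see~\cite{bc} for a later comparison with maximum a posteriori methods. The
main theorem of~\cite{bcrv} bounds the error of a regularized empirical LMMSE by a noise term,
an operator term and a sampling term of order $1/N$. Its proof passes through six lemmas, two
intermediate theorems and a corollary. It applies the matrix Bernstein inequality to both the
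covariance and the cross-covariance, and then uses a perturbation bound for inverses to show
that the learned operator is close to its population version.

This closeness is more than the theorem requires, because its conclusion allows a constant
multiple of the approximation error. Bounds of that kind are familiar in least-squares
approximation from random samples, and we borrow the method used there. One combines a
deterministic comparison inequality~\cite[Lemma~5.1]{adcock} with a Chernoff bound for the Gram
matrix, as initiated by Cohen, Davenport and Leviatan~\cite{cdl}; see also~\cite{bartel} for
bounds in probability. That only the lower tail of the Gram matrix matters is a theme
of~\cite{oliveira}, and whitening by the regularized covariance is standard for ridge
regression~\cite{cdv,hkz}. Mourtada and Rosasco~\cite{mr} gave an elementary analysis of ridge
regression in terms of the penalized risk, which we also use. Their bound holds in expectation
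and assumes a linear regression function, so it does not cover the present statement.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*)]
\item We prove the main bound of~\cite{bcrv} by comparison with a diagonal filter. The
cross-covariance is never estimated and no inverse is perturbed. Up to an absolute constant,
the sampling term improves by at least a factor $m$.
\item We settle the status of the implied constant. The original statement holds with a
constant depending on the distributions. With an absolute constant it holds after two
amendments, and we show that neither can be omitted.
\end{enumerate}

\subsection{Notations}

Means are written $\theta_x=\E x$, $\theta_y=\E y$ and $\Theta_A=\E A$, and the centered
variables are $u=x-\theta_x$ and $v=y-\theta_y$. We set $\Cxx=\E uu^\top$, $\Cxy=\E uv^\top$
and $\Cyy=\E vv^\top$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$
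is the Frobenius norm, and $\preceq$ is the semidefinite order. Throughout, $r=\min(m,n)$ and
$\ell=\log(n+m)$.

\section{Linear estimators for blind inverse problems}\label{sec:setting}

To a matrix $L\in\R^{n\times m}$ we associate the estimator $Ly+b$, where
$b=(I-L\Theta_A)\theta_x$. Under the assumptions below $\theta_y=\Theta_A\theta_x$, so
$Ly+b-x=Lv-u$. For $\lambda>0$, the risk and the penalized risk of $L$ are
\[
R(L)=\E\|Lv-u\|^2,\qquad R_\lambda(L)=R(L)+\lambda\|L\|_F^2 .
\]
When $L$ depends on training data, the expectation is over a fresh pair $(x,y)$ only. The
regularized LMMSE $L^\lambda=\Cxy(\Cyy+\lambda I)^{-1}$ is the minimizer of $R_\lambda$.

\subsection*{General assumptions}

We keep the standing assumptions of~\cite{bcrv}.
\begin{enumerate}[label=(A-\arabic*),leftmargin=4em]
\item The variables $A$, $x$ and $\varepsilon$ are independent.
\item Each of them is square integrable.
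\item\label{a:noise} $\E\varepsilon=0$ and $\E\varepsilon\varepsilon^\top=\beta I$, with
$\beta>0$.
\item\label{a:svd} $A=UDV$, where $U$ and $V$ are fixed orthogonal matrices and
$D\in\R^{m\times n}$ is diagonal, with random entries $\varsigma_1,\dots,\varsigma_r$ of
positive mean.
\item\label{a:norms} $\|\Cxx\|\le\|\Cyy\|$.
\end{enumerate}
Let $\gamma\ge\beta$ be the least eigenvalue of $\Cyy$. We abbreviate
\[
g=\gamma+\lambda,\qquad \mu_i=\E\varsigma_i,\qquad s_i=\E\varsigma_i^2>0,\qquad
\sigma_i^2=\Var(\varsigma_i),\qquad \vartheta=V\theta_x .
\]

\section{Empirical reconstruction of $x$}\label{sec:main}

Let $(x_k,y_k)_{k=1}^N$ be independent draws from~\eqref{eq:model}, each with its own operator
and noise. As in~\cite{bcrv}, we center them with the true means, $u_k=x_k-\theta_x$ and
$v_k=y_k-\theta_y$, and define
\[
\hC_{xy}=\frac1N\sum_{k=1}^Nu_kv_k^\top,\qquad
\hC_{yy}=\frac1N\sum_{k=1}^Nv_kv_k^\top,\qquad
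\hL=\hC_{xy}(\hC_{yy}+\lambda I)^{-1}.
\]
The empirical risks are $\hR(L)=\frac1N\sum_k\|Lv_k-u_k\|^2$ and
$\hR_\lambda(L)=\hR(L)+\lambda\|L\|_F^2$.

\begin{definition}[Source condition, \cite{bcrv}]
The source condition of order $\alpha>0$ is the identity $\Cxx=(\E[A^\top A])^\alpha$.
\end{definition}

The main theorem of~\cite[Section~3]{bcrv} assumes the source condition together with
\begin{equation}\label{eq:hyp}
\|u\|^2\le\rho_x\ \text{ and }\ \|v\|^2\le\rho_y\ \text{ a.s.},\qquad
N>K,\qquad g\ge4\sqrt{K/N},
\end{equation}
where $K=4\ell\rho\,\|\Cyy\|/(3\|\Cxx\|^2)$ and $\rho=\max(\rho_x,\rho_y)$. It asserts that,
with probability at least $1-2/(n+m)$,
\begin{equation}\label{eq:original}
R(\hL)\lesssim m(\beta+\lambda)^{\frac{\alpha}{\alpha+1}}
+\sum_{i=1}^r s_i^\alpha\,\frac{\sigma_i^2}{s_i}
+\frac{mC}{gN}\Bigl(1+\frac1g+\frac1{g^2}\Bigr),
\end{equation}
where $C$ depends on $K$ and $\|\Cxy\|$. We prove an explicit form of this bound, in terms of
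\[
\cE=r(\beta+\lambda)^{\frac{\alpha}{\alpha+1}}
+\sum_{i=1}^r\bigl(s_i^\alpha+\vartheta_i^2\bigr)\frac{\sigma_i^2}{s_i}.
\]

\begin{theorem}\label{th:main}
Assume the source condition and~\eqref{eq:hyp}. Assume also that
\begin{equation}\label{eq:size}
Ng\ge5\rho_y\ell,
\end{equation}
which follows from~\eqref{eq:hyp} whenever $\|\Cxx\|^2\le\|\Cyy\|$. Then, with probability at
least $1-1/(n+m)$,
\begin{equation}\label{eq:main}
R(\hL)\le130\,\cE+96\,\frac{K\|\Cxy\|^2}{gN}\max\Bigl(1,\frac1g\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
By~\eqref{eq:hyp}, $Ng\ge4\sqrt{KN}>4K$. This gives~\eqref{eq:size} when
$\|\Cxx\|^2\le\|\Cyy\|$, since then $4K\ge\frac{16}{3}\rho\ell$. Together with $N>K$, it also
gives $\kappa K/N\le1$, where $\kappa=\max(1,1/g)$.

Let $M$ be the matrix of Theorem~\ref{th:approx} below. Since $\|M\|^2\le\kappa$, we have
$\|Mv-u\|^2\le4\kappa\rho$. Apply Theorem~\ref{th:sampling} with $B=4\kappa\rho$ and $h=2\ell$.
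Outside an event of probability at most $(m+1)/(n+m)^2\le1/(n+m)$,
\[
R(\hL)\le34\,\cE+\frac{128\,\kappa\rho\ell}{N}
\le34\,\cE+96\,\frac{\kappa K}{N}\,\|\Cxx\|
\le34\,\cE+96\,\frac{\kappa K}{N}\Bigl(\cE+\frac{\|\Cxy\|^2}{g}\Bigr).
\]
The second inequality uses $4\rho\ell\le3K\|\Cxx\|$, which is~\ref{a:norms}, and the third is
the last claim of Theorem~\ref{th:approx}. As $\kappa K/N\le1$, this proves~\eqref{eq:main}.
\end{proof}

\begin{corollary}[The original statement]\label{cor:original}
Assume the source condition and~\eqref{eq:hyp}, and let $C=K\|\Cxy\|^2$.
Then~\eqref{eq:original} holds with probability at least $1-1/(n+m)$, with an implied constant
that depends on neither $N$ nor $\lambda$. Under~\eqref{eq:size} this constant may be taken to
be $130\,(1+\max_{i\le r}\vartheta_i^2/s_i^\alpha)$, which is $130$ for centered signals.
\end{corollary}

\begin{proof}
See Section~\ref{proof:original}.
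\end{proof}

The inequality $\|\Cxx\|^2\le\|\Cyy\|$, which makes~\eqref{eq:size} automatic, follows
from~\ref{a:norms} if $\max_is_i\le1$. This includes all operators of norm at most one, such as
convolutions with probability kernels. It also holds if $\max_is_i>1$ and $\alpha\le1$, because
$\|\Cyy\|\ge\max_is_i^{\alpha+1}$ by~\eqref{eq:moments} below. Section~\ref{sec:examples} shows
that in general neither~\eqref{eq:size} nor the terms $\vartheta_i^2$ can be removed from
Theorem~\ref{th:main}. We now state the two ingredients of its proof.

\subsection{Approximation error of a diagonal filter}

We compare $\hL$ with the regularized Wiener filter that treats each singular direction
separately.

\begin{theorem}\label{th:approx}
Under the source condition, there is a deterministic $M\in\R^{n\times m}$ such that
\[
R_\lambda(M)\le\cE,\qquad \|M\|^2\le\max(1,1/g),\qquad \|\Cxx\|\le\cE+\|\Cxy\|^2/g .
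\]
\end{theorem}

\begin{proof}
See Section~\ref{proof:approx}.
\end{proof}

Since $L^\lambda$ minimizes $R_\lambda$, it follows that $R(L^\lambda)\le\cE$. For centered
signals this is the approximation bound of~\cite[Section~3.1]{bcrv}.

\subsection{Sampling bound}

Up to a constant factor and a term of order $1/N$, the risk of $\hL$ is at most the penalized
risk of any fixed matrix. This uses neither the model~\eqref{eq:model} nor the source
condition.

\begin{theorem}\label{th:sampling}
Let $M\in\R^{n\times m}$ be deterministic and let $B,h>0$. Assume that $\|v\|^2\le\rho_y$ and
$\|Mv-u\|^2\le B$ almost surely, and that $Ng\ge\frac52\rho_yh$. Then, with probability at
least $1-(m+1)e^{-h}$,
\[
R(\hL)\le34\,R_\lambda(M)+16\,\frac{Bh}{N}.
\]
\end{theorem}

\begin{proof}
See Section~\ref{proof:sampling}.
\end{proof}

Theorem~\ref{th:sampling} gives no rate for the convergence of $\hL$ to $L^\lambda$. That rate
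is the intermediate result of~\cite[Section~3.2]{bcrv}, which we bypass and do not reprove.

\section{Counterexamples}\label{sec:examples}

This section is not used in the proofs. It shows that~\eqref{eq:original} can fail for every
absolute constant, however $C$ depends on $K$ and $\|\Cxy\|$. We take $n=m=2$, so the claimed
probability is $1/2$. Let $\zeta_0\in\{\pm1\}$ and $\zeta,\zeta'\in\{\pm1\}^2$ be uniform and
independent, and let $0<\eta\le1/2$. In both examples the noise satisfies~\ref{a:noise} and is
bounded, as~\eqref{eq:hyp} requires.

\subsection{The mean of the signal}

Take any $\alpha>0$ and
\[
A=\bigl(\sqrt{1-\eta^2}+\eta\zeta_0\bigr)I,\qquad x=(1/\eta,0)^\top+\zeta,\qquad
\varepsilon=\eta\zeta',\qquad \lambda=\eta^2 .
\]
Then $s_i=1$, $\sigma_i^2=\beta=\eta^2$, and
\[
\Cxx=I,\qquad \Cxy=\sqrt{1-\eta^2}\,I,\qquad \Cyy=\diag(2+\eta^2,\,1+\eta^2).
\]
The general assumptions and the source condition hold, and so do~\eqref{eq:hyp}
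and~\eqref{eq:size} for large $N$. Every matrix $L$ satisfies
\[
R(L)\ge\Tr\bigl(\Cxx-\Cxy\Cyy^{-1}\Cxy^\top\bigr)\ge1-\frac{1-\eta^2}{2+\eta^2}\ge\frac12 .
\]
As $N\to\infty$, however, the right side of~\eqref{eq:original} tends to
$2(2\eta^2)^{\alpha/(\alpha+1)}+2\eta^2$, which is arbitrarily small for small $\eta$.

The mean is lost in~\cite[Section~5.2.1]{bcrv}, where $\E\|(L^\lambda A-I)\theta_x\|^2$ is
identified with $\|(L^\lambda\Theta_A-I)\theta_x\|^2$. The two differ by
$\E\|L^\lambda(A-\Theta_A)\theta_x\|^2$.

\subsection{The sample size}

Let $\chi$ be a Bernoulli variable of mean $10^{-6}$, independent of the signs. Take $\alpha=2$
and
\[
A=\diag(10,\eta),\qquad x=A^2\zeta,\qquad \varepsilon=2000\,\chi\zeta' .
\]
The signal is centered, $\beta=4$, $\Cxx=A^4$, $\|\Cxy\|=10^5$ and
$\Cyy=\diag(10^6+4,\,\eta^6+4)$. The general assumptions and the source condition hold. We may
take $\rho_x=\rho_y=1.5\cdot10^7$, which gives $K=\frac15(10^6+4)\log4<3\cdot10^5$. Fix
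$N=3\cdot10^5$. Since $\gamma>4$, hypothesis~\eqref{eq:hyp} holds for every $\lambda>0$. For
$\lambda\le1$ the right side of~\eqref{eq:original} is at most $6+C/N$. This does not depend on
$\eta$, because $K$ and $\|\Cxy\|$ do not.

With probability at least $1-10^{-6}N-2^{1-N}>1/2$, all the training noises vanish and the
$x_k$ span $\R^2$. On this event $\hL\to A^{-1}$ as $\lambda\to0$, uniformly, since there are
finitely many possible training sets. Now $R(A^{-1})=\beta\|A^{-1}\|_F^2>4/\eta^2$. For small
enough $\lambda$ we therefore have $R(\hL)\ge1/\eta^2$ with probability greater than $1/2$, and
$1/\eta^2$ is arbitrarily large.

The corresponding step is in~\cite[Section~5.3.1]{bcrv}, where a deviation
$\|\hC_{yy}-\Cyy\|\le\xi\|\Cyy\|$ is used as a deviation of size $\xi$. This is justified when
$\|\Cyy\|\le1$, and in that case~\ref{a:norms} makes~\eqref{eq:size} automatic.

\section{Proofs}

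\subsection{Proof of Theorem~\ref{th:approx}}\label{proof:approx}

Put $\tilde u=Vu$, $\tilde v=U^\top v$ and $\tau=\beta+\lambda$. By~\ref{a:svd} and the source
condition, $\tilde u$ has covariance $\diag(s_1^\alpha,\dots,s_r^\alpha,0,\dots,0)$. In
particular $\tilde u_i=0$ almost surely for $i>r$. For $i\le r$,
\[
\tilde v_i=\varsigma_i\tilde u_i+(\varsigma_i-\mu_i)\vartheta_i+(U^\top\varepsilon)_i
\]
is a sum of three centered, uncorrelated terms. Hence
\begin{equation}\label{eq:moments}
c_i:=\E\tilde u_i^2=s_i^\alpha,\qquad
p_i:=\E\tilde u_i\tilde v_i=\mu_ic_i,\qquad
d_i:=\E\tilde v_i^2+\lambda=s_ic_i+\sigma_i^2\vartheta_i^2+\tau .
\end{equation}
The numbers $p_i$ and $d_i$ are diagonal entries of $V\Cxy U$ and $U^\top(\Cyy+\lambda I)U$, so
$|p_i|\le\|\Cxy\|$ and $d_i\ge g$.

Let $M=V^\top\Lambda U^\top$, where $\Lambda\in\R^{n\times m}$ is diagonal with entries
$p_i/d_i$. Then $R_\lambda(M)=\sum_{i\le r}(c_i-p_i^2/d_i)$. Since $s_i-\mu_i^2=\sigma_i^2$ and
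$d_i\ge\max(s_ic_i,\tau)$,
\begin{equation}\label{eq:scalar}
c_i-\frac{p_i^2}{d_i}
=\frac{c_i}{d_i}\bigl(\sigma_i^2(c_i+\vartheta_i^2)+\tau\bigr)
\le\bigl(s_i^\alpha+\vartheta_i^2\bigr)\frac{\sigma_i^2}{s_i}
+\min\Bigl(s_i^\alpha,\frac{\tau}{s_i}\Bigr).
\end{equation}
Comparing $s_i$ with $\tau^{1/(\alpha+1)}$ shows that the minimum is at most
$\tau^{\alpha/(\alpha+1)}$. Summing over $i$ gives the first claim.

Next, $p_i^2\le s_ic_i^2\le c_id_i$, so $(p_i/d_i)^2\le c_i/d_i\le\min(1/s_i,\,s_i^\alpha/g)$.
This is at most $1$ if $s_i\ge1$ and at most $1/g$ otherwise, which gives the second claim.

Finally, \eqref{eq:scalar} implies $c_i\le\cE+p_i^2/d_i\le\cE+\|\Cxy\|^2/g$. The third claim
follows because $\|\Cxx\|=\max_ic_i$. \qed

\subsection{Proof of Theorem~\ref{th:sampling}}\label{proof:sampling}

We use the following form of the Chernoff bound of Ahlswede and Winter~\cite{aw}. Their short
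argument is reproduced in Appendix~\ref{app:chernoff}.

\begin{lemma}\label{lem:chernoff}
Let $\bar X$ be the average of $N$ i.i.d.\ symmetric $q\times q$ matrices $X_k$ with
$0\preceq X_k\preceq aI$ and $\E X_k=\nu I$, where $a>0$. For every $h>0$, each of the
inequalities
\[
\bar X\succeq\Bigl((1-e^{-1})\nu-\frac{ah}{N}\Bigr)I,\qquad
\bar X\preceq\Bigl((e-1)\nu+\frac{ah}{N}\Bigr)I
\]
fails with probability at most $qe^{-h}$.
\end{lemma}

\noindent\textbf{Step 1: Pythagoras.}
Let $\Delta=\hL-M$. Since $\hL(\hC_{yy}+\lambda I)=\hC_{xy}$, completing the square gives
\begin{equation}\label{eq:pythagoras}
\Tr\bigl(\Delta(\hC_{yy}+\lambda I)\Delta^\top\bigr)
=\hR_\lambda(M)-\hR_\lambda(\hL)\le\hR_\lambda(M).
\end{equation}

\noindent\textbf{Step 2: Two one-sided bounds.}
We claim that, with probability at least $1-(m+1)e^{-h}$,
\begin{equation}\label{eq:event}
\hR_\lambda(M)\le2R_\lambda(M)+\frac{Bh}{N}
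\qquad\text{and}\qquad
\Cyy\preceq8(\hC_{yy}+\lambda I).
\end{equation}
The first inequality fails with probability at most $e^{-h}$, by Lemma~\ref{lem:chernoff}
applied to the scalars $\|Mv_k-u_k\|^2\in[0,B]$.

If $\lambda\ge\rho_y/4$, the second always holds, because
$\Cyy\preceq\rho_yI\preceq4\lambda I$. Otherwise let $W=(\Cyy+\lambda I)^{-1/2}$ and
$X_k=W(v_kv_k^\top+\lambda I)W\succeq0$. Then $\E X_k=I$ and
\[
\|X_k\|\le\frac{\rho_y+\lambda}{g}\le\frac{5\rho_y}{4g}\le\frac{N}{2h}.
\]
By Lemma~\ref{lem:chernoff}, outside an event of probability at most $me^{-h}$,
\[
W(\hC_{yy}+\lambda I)W\succeq\bigl(\tfrac12-e^{-1}\bigr)I\succeq\tfrac18I .
\]
Thus $8(\hC_{yy}+\lambda I)\succeq\Cyy+\lambda I$, which proves the claim.

\medskip
\noindent\textbf{Step 3: Conclusion.}
Write $\hL v-u=(Mv-u)+\Delta v$. When~\eqref{eq:event} holds, \eqref{eq:pythagoras} gives
\[
R(\hL)\le2R(M)+2\Tr(\Delta\Cyy\Delta^\top)
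\le2R(M)+16\,\hR_\lambda(M)
\le34\,R_\lambda(M)+16\,\frac{Bh}{N}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:original}}\label{proof:original}

Under~\eqref{eq:size}, compare~\eqref{eq:main} with~\eqref{eq:original} term by term.

If~\eqref{eq:size} fails, then $N<5\rho_y\ell/\gamma$, which leaves finitely many values of
$N$. For each of them, let $\hL_0$ be the minimizer of $\hR$ of least Frobenius norm. From
$\hR_\lambda(\hL)\le\hR_\lambda(\hL_0)$ and $\hR(\hL_0)\le\hR(\hL)$ we get
$\|\hL\|_F\le\|\hL_0\|_F$, and so
\[
R(\hL)\le2\rho_x+2\rho_y\|\hL_0\|_F^2 .
\]
The right side is a finite random variable that does not depend on $\lambda$. Hence there is
one number $T$ that bounds it with probability at least $1-1/(n+m)$ for each of these values of
$N$. The right side of~\eqref{eq:original} is at least $\beta^{\alpha/(\alpha+1)}$, so the
constant $T\beta^{-\alpha/(\alpha+1)}$ covers all the remaining cases. \qed

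\section{Conclusions and Outlook}

The error bound for the learned LMMSE in blind inverse problems follows from a scalar
computation, Pythagoras' theorem and a Chernoff bound. The computation also shows that the mean
of the signal, once multiplied by the fluctuations of the operator, acts as additional noise.

The shared singular vectors and the source condition enter the proof of Theorem~\ref{th:main}
only through the choice of $M$. To treat operators with random singular vectors, one can keep
Theorem~\ref{th:sampling} and look for another comparison matrix of small penalized risk.

\begin{thebibliography}{99}

\bibitem{adcock} B. Adcock. Optimal sampling for least-squares approximation.
arXiv:2409.02342, 2024.

\bibitem{aw} R. Ahlswede and A. Winter. Strong converse for identification via quantum
channels. \emph{IEEE Trans. Inform. Theory} 48(3):569--579, 2002.

\bibitem{alberti} G. S. Alberti, E. De Vito, M. Lassas, L. Ratti and M. Santacesaria. Learning
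the optimal Tikhonov regularizer for inverse problems. \emph{Advances in Neural Information
Processing Systems} 34, 2021.

\bibitem{bartel} F. Bartel. Error guarantees for least squares approximation with noisy samples
in domain adaptation. arXiv:2204.04436, 2022.

\bibitem{bc} N. Buskulic and L. Calatroni. A comparative study of MAP and LMMSE estimators for
blind inverse problems. arXiv:2602.11814, 2026.

\bibitem{bcrv} N. Buskulic, L. Calatroni, L. Rosasco and S. Villa. On the sample complexity of
learning for blind inverse problems. arXiv:2512.23405, 2025.

\bibitem{cdv} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares
algorithm. \emph{Found. Comput. Math.} 7(3):331--368, 2007.

\bibitem{cdl} A. Cohen, M. A. Davenport and D. Leviatan. On the stability and accuracy of least
squares approximations. \emph{Found. Comput. Math.} 13(5):819--834, 2013.

\bibitem{golden} S. Golden. Lower bounds for the Helmholtz function. \emph{Phys. Rev.}
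137:B1127--B1128, 1965.

\bibitem{holler} G. Holler. How many samples are needed to reliably approximate the best linear
estimator for a linear inverse problem? arXiv:2107.00215, 2021.

\bibitem{hkz} D. Hsu, S. M. Kakade and T. Zhang. Random design analysis of ridge regression.
\emph{Found. Comput. Math.} 14(3):569--600, 2014.

\bibitem{mr} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random
design. arXiv:2203.08564, 2022.

\bibitem{oliveira} R. I. Oliveira. The lower tail of random quadratic forms with applications
to ordinary least squares. \emph{Probab. Theory Related Fields} 166:1175--1194, 2016.

\bibitem{thompson} C. J. Thompson. Inequality with applications in statistical mechanics.
\emph{J. Math. Phys.} 6:1812--1813, 1965.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:chernoff}}\label{app:chernoff}

The Golden--Thompson inequality~\cite{golden,thompson} states that
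$\Tr e^{G+H}\le\Tr(e^Ge^H)$ for all real symmetric matrices $G$ and $H$ of the same size.

By rescaling, assume $a=1$. Fix $t\in\{-1,1\}$ and let $S_k=X_1+\dots+X_k$, with $S_0=0$.
Convexity gives $e^{tz}\le1+(e^t-1)z$ for $z\in[0,1]$, so
\[
\E e^{tX_k}\preceq\bigl(1+(e^t-1)\nu\bigr)I\preceq e^{(e^t-1)\nu}I .
\]
By Golden--Thompson and independence,
\[
\E\Tr e^{tS_k}\le\Tr\bigl(\E e^{tS_{k-1}}\,\E e^{tX_k}\bigr)
\le e^{(e^t-1)\nu}\,\E\Tr e^{tS_{k-1}},
\]
and therefore $\E\Tr e^{tS_N}\le q\,e^{N(e^t-1)\nu}$. By Markov's inequality, the largest
eigenvalue of $tS_N$ exceeds $N(e^t-1)\nu+h$ with probability at most $qe^{-h}$. The choices
$t=-1$ and $t=1$ give the two claims. \qed

\end{document}
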